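# The Sample Mean Is Inadmissible in Judgment Post-stratification Exactly When n ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual mean estimators for a judgment post-stratification (JPS) sample can be less efficient than the sample mean, which ignores the ranks, even when ranking is perfect. We ask whether some estimator is free of this risk for every population, and show that one exists if and only if the sample size is at least three. For every $n\ge3$ and every ranking class size, we give a closed-form estimator that, under perfect ranking, is unbiased and has smaller variance than the sample mean for every non-degenerate population with finite variance. Its exact variance is obtained. No unbiased estimator that is linear in the measurements has this property, and neither has any estimator that is unbiased under all ranking mechanisms. We also find the information bound in closed form and attain it asymptotically with unbiased estimators that dominate the sample mean at every $n\ge3$. For every continuous non-uniform population, these are eventually more efficient than the balanced ranked set sampling (BRSS) mean with the same class size.

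# 1 Introduction

Judgment post-stratification is due to MacEachern et al. (2004). One measures a simple random sample $X_1,\dots,X_n$, compares each measured unit with $H-1$ fresh unmeasured units, and records its rank $R_i$ in this class of size $H$. Unlike in ranked set sampling (McIntyre, 1952), the analyst may always discard the ranks and report the sample mean $\bar X$.

Sometimes that is the better choice. Dastbaravarde et al. (2012) studied a class of weighted averages of post-stratum means, which contains the standard JPS estimator and the estimator of Frey and Feeman (2012). They showed that its members are unbiased under any ranking mechanism, but may be less efficient than $\bar X$ in small samples. In their Pareto and Weibull examples this happens with perfect ranking. We ask whether the fault lies with these estimators or with the design. That is, *is the sample mean admissible when perfect ranks are available?*

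Several improved estimators are known. Wang et al. (2008) isotonized the post-stratum means, and Frey and Ozturk (2011) constrained the post-stratum distributions. Frey and Feeman (2012) proved that the standard JPS estimator is inadmissible, and found estimators that are admissible within a linear class. Closest in aim to our work, Frey (2016) used conditioning to obtain an estimator that is unbiased under perfect ranking, and reported gains over earlier estimators when ranking is good. For the distribution function (CDF), Dümbgen and Zamanzade (2020) compared three estimators asymptotically, and simulations of Azizi Kouhanestani et al. (2024) show small-sample losses in the tails. For BRSS, Huang (1997) proved that the non-parametric maximum likelihood estimator is asymptotically efficient, with a covariance described by an integral equation. We know of no earlier estimator proved to be at least as good as $\bar X$ for all populations at a fixed sample size. Without ranks, $\bar X$ is non-parametrically admissible (Meeden et al., 1985).

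In Section 2 we construct such an estimator for $n\ge3$. We then prove that none exists for $n\le2$, and that none exists for any $n$ if unbiasedness under imperfect ranking is required. Section 3 gives the information bound and exact efficiencies. Section 4 shows that domination is compatible with asymptotic efficiency, and also with asymptotic robustness to ranking errors. Section 5 concludes.

# 2 Improving on the sample mean using JPS data

Let the population have CDF $F$, quantile function $Q$, mean $\mu$ and finite variance $\sigma^2>0$. Fix $H\ge2$, and put $m=H-1$, $Z_i=(X_i,R_i)$ and $Y_i=(R_i-1)/m$.

A *ranking mechanism* is a possibly randomized rule that assigns the ranks $1,\dots,H$ to the units of a class and treats the units symmetrically. Under any mechanism the $Z_i$ are i.i.d. and $R_i$ is uniform. Write $\mu_{[r]}=E(X\mid R=r)$ and $\delta=V(\mu_{[R]})/\sigma^2$.

Under *perfect ranking*, with any ties broken at random, we may take $X_i=Q(U_i)$ with $U_i$ uniform on $(0,1)$ and
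$$P(R_i=r\mid U_i=u)=b_r(u)=\binom{m}{r-1}u^{r-1}(1-u)^{H-r}.$$
Thus $E(Y\mid U)=U$ and $V(Y\mid U)=U(1-U)/m$. Ranking is perfect unless we say otherwise. Admissibility refers to squared error and to the family of populations with a density and finite variance.

Let $R_{\langle j\rangle}$ and $Y_{\langle j\rangle}$ belong to the unit with the $j$th smallest measurement $X_{(j)}$. For $0<\theta\le1$, define
$$\hat\mu_\theta=\bar X-\frac{12\,\theta}{(H+1)n(n-1)^2}\sum_{j=1}^{n-1}\big(X_{(j+1)}-X_{(j)}\big)\left\{\binom{n-j}{2}\sum_{i\le j}(R_{\langle i\rangle}-1)-\binom j2\sum_{i>j}(H-R_{\langle i\rangle})\right\}.\tag{1}$$
The value does not depend on how tied measurements are ordered.

**Remark 1.** For a sample of size three, put
$$\phi=Y_{\langle1\rangle}(X_{(2)}-X_{(1)})-(1-Y_{\langle3\rangle})(X_{(3)}-X_{(2)}).$$
Let $W$ be the average of $\phi$ over all triples of the sample. Counting the triples that straddle each spacing gives
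$$\hat\mu_\theta=\bar X-\theta c_nW,\qquad c_n=\frac{2(H-1)(n-2)}{(H+1)(n-1)}.$$
So, in each triple, weight moves from the median to the minimum when the minimum has a high rank, and to the maximum when the maximum has a low rank.

### 2.1 Mean and variance

For a polynomial $P(x,y,z)$, write
$$\mathcal I[P]=2\iint_{s<t}P\big(F(s),\,F(t)-F(s),\,1-F(t)\big)\,ds\,dt.$$
Then $\mathcal I[xz]=\sigma^2$. Put
$$\tau^2=\mathcal I[x^2z^2],\qquad \kappa=\mathcal I[xyz(x+z)].$$
We have $\tau^2>0$, and $\kappa>0$ whenever the support of $F$ has at least three points.

**Lemma 1.** Let $\phi=\phi(Z_1,Z_2,Z_3)$ and $\zeta_j=V\{E(\phi\mid Z_1,\dots,Z_j)\}$. Then

(i) $E\phi=0$ and $2\,\mathrm{Cov}(X_1,\phi)=\tau^2+\kappa$.

(ii) $\zeta_j=\mathcal I\big[x^2z^2\big(\tfrac{m-1}{m}A_j+\tfrac1mB_j\big)\big]$, where
$$\begin{aligned}
A_1&=\tfrac12y+\tfrac13y^2+\tfrac13xz, & B_1&=\tfrac12+\tfrac12y+y^2-xz,\\
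A_2&=\tfrac14+\tfrac23y-\tfrac76y^2-\tfrac16xz,\quad & B_2&=\tfrac54+y-\tfrac12y^2-\tfrac32xz,\\
A_3&=1-\tfrac52y, & B_3&=3-\tfrac32y.
\end{aligned}$$

(iii) $\zeta_j\le\beta_j\frac{H+1}{H-1}(\tau^2+\kappa/2)$, where $(\beta_1,\beta_2,\beta_3)=(\frac16,\frac5{12},1)$.

The proof is in Appendix A. The important feature is that $\sigma^2$, which can be arbitrarily larger than $\tau^2+\kappa$, does not appear in (iii).

***Theorem 1.*** *Let $n\ge3$ and $0<\theta\le1$. For every population with finite variance,*

*(i) $\hat\mu_\theta$ is unbiased, and*
$$nV(\hat\mu_\theta)=\sigma^2-3\theta c_n(\tau^2+\kappa)+\theta^2c_n^2\,\frac{9(n-3)(n-4)\zeta_1+18(n-3)\zeta_2+6\zeta_3}{(n-1)(n-2)};$$

*(ii) $nV(\hat\mu_\theta)\le\sigma^2-3\theta c_n\{(1-\theta)\tau^2+(1-\theta/2)\kappa\}$.*

*Hence $V(\hat\mu_\theta)\le V(\bar X)$. The inequality is strict if $\theta<1$ or if the support of $F$ has at least three points.*

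***Proof:*** (i) By Lemma 1(i), $EW=0$ and $2n\,\mathrm{Cov}(\bar X,W)=3(\tau^2+\kappa)$. The fraction in the statement equals $nV(W)$, by the variance formula of Hoeffding (1948),
$$V(W)=\binom n3^{-1}\sum_{j=1}^3\binom3j\binom{n-3}{3-j}\zeta_j.$$

(ii) Since $(n-3)(n-4)+5(n-3)+4=(n-1)^2$, Lemma 1(iii) gives
$$nV(W)\le\frac{3(n-1)}{2(n-2)}\cdot\frac{H+1}{H-1}\Big(\tau^2+\frac\kappa2\Big)=\frac3{c_n}\Big(\tau^2+\frac\kappa2\Big).$$
Substitute this in (i). □

**Remark 2.** For $n=3$ and two-point populations, (ii) is an equality for every $\theta$. The theorem therefore fails for $\theta>1$.

**Corollary 1.** Let $g$ be monotone with $0<V(g(X))<\infty$, and replace each measurement in (1) by its image under $g$, keeping the original order. For $n\ge3$ and $0<\theta<1$, the result is unbiased for $Eg(X)$ and has smaller variance than $n^{-1}\sum g(X_i)$. In particular, the empirical CDF is improved at every $t$ with $0<F(t)<1$.

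***Proof:*** Changing sign if necessary, let $g$ be non-decreasing. Then $g\circ Q$ is almost everywhere the quantile function of $g(X)$, and Theorem 1 applies. □

### 2.2 When improvement is impossible

Let $\mathcal F_0$ be the family of populations with bounded density and bounded support. Consider an estimator $T$ such that, under perfect ranking,
$$E(T-\mu)^2\le\sigma^2/n\quad\text{for all }F\in\mathcal F_0.\tag{2}$$
For $D=T-\bar X$, expansion of the square and the Cauchy–Schwarz inequality give
$$ED^2+2E\{D(\bar X-\mu)\}\le0,\qquad ED^2\le4\sigma^2/n.\tag{3}$$
Below, "a.e." means for every rank vector and Lebesgue-almost all measurements.

***Theorem 2.*** *If $n\le2$ and $T$, biased or not, satisfies (2), then $T=\bar X$ a.e. Consequently, $\bar X$ is admissible if and only if $n\le2$.*

***Proof:*** Let $\Delta(\mathbf x)=\sum_{\mathbf r}D(\mathbf x,\mathbf r)^2$. Given an interval $J$ of length $\eta$, take $F$ uniform on the concentric interval of length $3\eta$. On $J$ we have $b_r(F)\ge3^{-m}$, so (3) gives
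$$\eta^{-n}\int_{J^n}\Delta\le C\eta^2,\tag{4}$$
with $C$ depending only on $H$. Thus $\Delta$ is locally integrable. If $n=1$, it vanishes at every Lebesgue point.

Let $n=2$, and let $(a,a')$ be a Lebesgue point of $\Delta$ with $a\ne a'$. Take $F$ uniform on the union of two disjoint intervals of length $\eta$ centred at $a$ and $a'$. Let $A$ be the event that the observations fall in different intervals.

On $A$ we have $|\bar X-\mu|\le\eta$, so $D^2+2D(\bar X-\mu)\ge D^2/2-2\eta^2$. By (4), $E(D^2;A^c)=O(\eta^2)$, and hence $E\{D(\bar X-\mu);A^c\}=O(\eta)$. Now (3) yields $E(D^2;A)=O(\eta)$.

On the middle halves of the two intervals, $b_r(F)\ge8^{-m}$. The average of $\Delta$ over the square of side $\eta/2$ centred at $(a,a')$ is therefore $O(\eta)$, and $\Delta(a,a')=0$. Inadmissibility for $n\ge3$ is Theorem 1. □

***Theorem 3.*** *Let $n$ be arbitrary. If $T$ satisfies (2) and is unbiased for every $F\in\mathcal F_0$ under every ranking mechanism, then $T=\bar X$ a.e.*

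***Proof:*** Averaging $T$ over permutations of $Z_1,\dots,Z_n$ preserves the hypotheses. If that average equals $\bar X$ a.e., then $E(T-\mu)^2=\sigma^2/n+ED^2$, and (2) gives $D=0$ a.e. So assume that $T$ is symmetric. By an affine change of scale, it suffices to show that $D=0$ a.e. when all measurements lie in $[-1,0]$.

*Step 1: $\int D\,dP^n=0$ for every law $P$ of $(X,R)$ whose marginals are some $F\in\mathcal F_0$ and the uniform law.*

Put $\alpha_r(x)=HP(R=r\mid X=x)-1$. Then $\alpha_r\ge-1$, $\sum_r\alpha_r=0$ and $E\alpha_r(X)=0$. For $0\le t\le1/H$, give units with values $x_1,\dots,x_H$ the permutation $(r_1,\dots,r_H)$ of the ranks with probability
$$\frac1{H!}\Big\{1+t\sum_{j=1}^H\alpha_{r_j}(x_j)\Big\}.$$
This is a ranking mechanism. Under it $(X,R)$ has law $(1-t)P'+tP$, where $P'$ is the product of the marginals. Since $P\le HP'$, the integral of $D$ against $\{(1-t)P'+tP\}^n$ is a polynomial in $t$ with finite coefficients. It vanishes on $[0,1/H]$, hence at $t=1$.

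*Step 2: concentration of part of the population at a point.*

Let $\Omega=[-1,1]\times\{1,\dots,H\}$. For $0<\eta\le1$, let $D_\eta$ be the function on $\Omega^n$ obtained from $D$ by substituting $x_i=v_i$ if $v_i\le0$, and $x_i=\eta v_i$ if $v_i>0$.

Spread mass $1/4$ uniformly on each of $[-2,-1]$, $[-1,0]$, $[0,\eta]$ and $[1,2]$. The density of $(v,r)$ on $\Omega$ is then at least $4^{-H}$, so by (3) the $D_\eta$ are bounded in $L^2(\Omega^n)$. Let $D_0$ be a weak limit along a sequence $\eta\to0$. It is symmetric, and it equals $D$ where all $v_i\le0$. By Step 1,
$$\int D_0\,dP^n=0\tag{5}$$
for every law $P$ on $\Omega$ with bounded density and uniform rank.

Next spread mass $\varepsilon$ uniformly on $[-1,0]$ and mass $1-\varepsilon$ uniformly on $[0,\eta]$. Whatever $\eta$ is, $(v,r)$ has density
$$p_\varepsilon(v,r)=\begin{cases}\varepsilon\, b_r(\varepsilon(1+v)),&v\le0,\\(1-\varepsilon)\,b_r(\varepsilon+(1-\varepsilon)v),&v>0.\end{cases}$$
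As $\eta\to0$, $\bar X$ converges uniformly to $\ell=n^{-1}\sum_i\min(v_i,0)$. From (3), $ED=0$ and weak lower semicontinuity,
$$\int(D_0^2+2D_0\ell)\prod_ip_\varepsilon(v_i,r_i)\le0.\tag{6}$$

*Step 3: $D_0=0$.*

We examine the lowest power of $\varepsilon$, as in stepwise Bayes arguments. Partition $\Omega^n$ into cells according to the set $S=\{i:v_i\le0\}$ and the ranks $(r_i)_{i\in S}$. Call $\sum_{i\in S}r_i$ the order of the cell. Suppose $D_0\ne0$, and let $w$ be the least order of a cell on which $D_0$ is not a.e. zero. Divide (6) by $\varepsilon^w$ and let $\varepsilon\to0$. This gives
$$\sum_{\text{cells of order }w}\int_{\text{cell}}(D_0^2+2D_0\ell)\,\omega\le0,\qquad \omega=\prod_{i\in S}\binom m{r_i-1}(1+v_i)^{r_i-1}\prod_{i\notin S}b_{r_i}(v_i).\tag{7}$$

Fix a cell of order $w$, and let $P_0$ have density $p_0$. For $i\in S$, let $g_i$ be any non-negative integer power of $1+v$, and let $\nu_i$ be the signed measure with density
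$$1\{r=r_i\}\Big(g_i(v)1\{v\le0\}-Hb_r(v)1\{v>0\}\int_{-1}^0g_i\Big).$$
For small $t_i\ge0$, (5) applies to $P_0+\sum_{i\in S}t_i\nu_i$. Taking the coefficient of $\prod_{i\in S}t_i$ and using symmetry,
$$\int D_0\prod_{i\in S}d\nu_i\prod_{i\notin S}dP_0=0.$$
Split each $\nu_i$ into its parts on $v\le0$ and $v>0$. A term containing a part on $v>0$ is carried by a cell of order less than $w$, so it vanishes. The remaining term gives
$$\int_{\text{cell}}D_0\prod_{i\in S}g_i(v_i)\prod_{i\notin S}b_{r_i}(v_i)=0.$$
On the cell, $\ell\omega$ is a linear combination of such products. Hence the cross terms in (7) vanish. As $\omega>0$ a.e., $D_0=0$ a.e. on every cell of order $w$, a contradiction. □

**Corollary 2.** Let $T=\sum_iw_i(R_1,\dots,R_n)X_i$ be unbiased on $\mathcal F_0$ under perfect ranking. Unless $T=\bar X$, there is an $F\in\mathcal F_0$ with $V(T)>V(\bar X)$ under perfect ranking.

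***Proof:*** Under any mechanism $ET=\sum_r\gamma_r\mu_{[r]}$, where the constants $\gamma_r=\sum_iE(w_i;R_i=r)$ depend on neither $F$ nor the mechanism. Under perfect ranking $\mu_{[r]}=H\int Qb_r$. Taking $Q(u)=u+u^j$, $j\ge0$, shows that $\sum_r(H\gamma_r-1)b_r$ is orthogonal to all polynomials. So $\gamma_r=1/H$ for each $r$, and $T$ is unbiased under every mechanism. Apply Theorem 3. □

# 3 Comparisons

### 3.1 The information bound and BRSS

Let $L_k$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\lambda_k=k(k+1)$. They satisfy
$$\{u(1-u)L_k'\}'=-\lambda_kL_k,\qquad\int_0^1u(1-u)L_j'L_k'=\lambda_k1\{j=k\}.\tag{8}$$
The coefficients $a_k=\int QL_k$ are rescaled L-moments (Hosking, 1990), and $\sigma^2=\sum_{k\ge1}a_k^2$. Put
$$e_k=\frac m{m+\lambda_k},\qquad V^*=\sum_{k\ge1}(1-e_k)a_k^2=\sum_{k\ge1}\frac{k(k+1)}{k(k+1)+H-1}\,a_k^2.$$

We also use the Bernstein–Durrmeyer operator
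$$M_hf(u)=\sum_{r=1}^hEf(U_{r:h})\binom{h-1}{r-1}u^{r-1}(1-u)^{h-r},$$
where the $U_{r:h}$ are uniform order statistics. It is self-adjoint on $L^2[0,1]$, and by Derriennic (1981),
$$M_hL_k=\rho_k(h)L_k,\qquad\rho_k(h)=\prod_{j=1}^k\frac{h-j}{h+j}.\tag{9}$$

The BRSS mean has variance $(1-\delta)\sigma^2/n$. Members of the class of Dastbaravarde et al. (2012) can approach this value but cannot go below it.

***Theorem 4.*** *Let $F$ be continuous.*

*(i) If $T$ is unbiased for all continuous populations with finite variance, then $nV(T)\ge V^*$.*

*(ii) $V^*\le(1-\delta)\sigma^2$, with equality only for uniform populations.*

***Proof:*** (i) Let $\ell=\sum_{k=1}^{l}(1-e_k)a_kL_k$ and $v(u)=\int_0^u\ell$. For small $|t|$, $F+t\,v(F)$ is a continuous CDF with finite variance. Because $v(0)=v(1)=0$, the likelihood ratio of $Z$ is a polynomial in $t$ with bounded coefficients. We may therefore differentiate under the expectation. The score at $t=0$ is
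$$\ell(U)+\frac{m\,v(U)(Y-U)}{U(1-U)}.$$
By (8), its variance is
$$\int\ell^2+m\int\frac{v^2}{u(1-u)}=\sum_{k=1}^{l}(1-e_k)a_k^2.$$
The derivative of the mean is $\int Q\ell$, which is the same sum. Apply the Cramér–Rao inequality and let $l\to\infty$.

(ii) We have $\delta\sigma^2=\int Q\,M_HQ-\mu^2=\sum_{k\ge1}\rho_k(H)a_k^2$, and $e_1=\rho_1(H)$. For $k\ge2$,
$$\frac{e_k}{e_{k-1}}=\frac{m+k^2-k}{m+k^2+k}>\frac{H-k}{H+k},$$
so $e_k>\rho_k(H)$. Equality in (ii) thus requires $a_k=0$ for all $k\ge2$, that is, a linear $Q$. □

### 3.2 Special populations

Suppose $Q'(u)=(1-u)^{-1-\xi}$ with $\xi<1/2$. This covers the uniform ($\xi=-1$), exponential ($\xi=0$) and Pareto (shape $1/\xi$) populations. The substitution $z=(1-x)t$ gives, in terms of the beta function,
$$\mathcal I[x^ay^bz^c]=2\,\mathrm B(a+1,\,b+c-2\xi)\,\mathrm B(b+1,\,c-\xi).$$
Theorem 1(i) then yields Table 1.

Table 1. $V(\bar X)/V(\hat\mu_1)$ for $H=5$. In parentheses is the relative efficiency of the standard JPS estimator at its optimal $H$, as reported in Table 3 of Dastbaravarde et al. (2012).

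| Population | $n=5$ | $n=10$ | $n=20$ |
|---|---|---|---|
| Uniform | 1.93 (1.18) | 2.26 (1.50) | 2.42 (2.15) |
| Exponential | 1.62 (1.10) | 1.82 (1.29) | 1.91 (1.65) |
| Pareto (shape 4) | 1.36 (1.04) | 1.46 (1.12) | 1.50 (1.26) |
| Pareto (shape 2.5) | 1.15 (1.00) | 1.19 (1.01) | 1.21 (1.03) |

The small-sample gains are substantial, but $\hat\mu_1$ is not asymptotically efficient. For the uniform population and $H=5$, its relative efficiency tends to 2.56, whereas $\sigma^2/V^*=3$.

# 4 Asymptotically optimal dominating estimators

In this section populations are continuous and $H$ is fixed. We show that a vanishing weight on $\hat\mu_{1/2}$ turns suitable large-sample estimators into dominating ones.

Let $K(Z_1,\dots,Z_d)$ be square integrable with mean zero, and put $\psi(z)=\sum_{i=1}^dE(K\mid Z_i=z)$. For $n\ge d$, let $W_K$ be the average of $K$ over ordered $d$-tuples of distinct observations. The Hoeffding decomposition gives, under any mechanism for which $EK=0$,
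$$W_K=\frac1n\sum_{i=1}^n\psi(Z_i)+W',\qquad EW'^2\le\frac{d^2}{n^2}EK^2,\tag{10}$$
with $W'$ uncorrelated with every function of a single $Z_i$. Indeed, averaging multiplies the variance of the order-$j$ component of the symmetrized kernel by $\binom dj/\binom nj\le(d/n)^j$.

**Lemma 2.** Suppose that, for some constant $\Lambda\ge1$ and every population,
$$EK=0,\qquad V(X-\psi(Z))\le\sigma^2,\qquad EK^2\le\Lambda\tau^2.$$
Put $\varepsilon=\min(1,4d^2\Lambda/n)$ and
$$T_K=(1-\varepsilon)(\bar X-W_K)+\varepsilon\hat\mu_{1/2},$$
omitting the first term if $\varepsilon=1$. For every $n\ge3$, $T_K$ is unbiased and $nV(T_K)\le\sigma^2-\varepsilon^2\tau^2/4$.

***Proof:*** Since $c_n\ge1/3$, Theorem 1 gives $nV(\hat\mu_{1/2})\le\sigma^2-\tau^2/4$. If $\varepsilon<1$, then $n>d$, and (10) gives $nV(\bar X-W_K)\le\sigma^2+\varepsilon\tau^2/4$. The result follows from convexity of the variance. □

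We obtain the third condition by Winsorizing. Choose integers $N=N_n\ge2$ with $N\to\infty$ and $N^8/n\to0$. For a block $\mathcal E$ of $N$ observations, let $x^{\mathcal E}$ be the point of $[\min\mathcal E,\max\mathcal E]$ nearest to $x$, and put $g(x)=Ex^{\mathcal E}$. Then $g'=1-F^N-(1-F)^N$, so both $g(x)$ and $x-g(x)$ are non-decreasing. By dominated convergence,
$$V(X-g(X))=2\iint_{s<t}F(s)\{1-F(t)\}\{1-g'(s)\}\{1-g'(t)\}\,ds\,dt\to0.\tag{11}$$
The interval spanned by $l$ observations covers both $s$ and $t>s$ with probability at most $l^2F(s)\{1-F(t)\}$. Hence the length $G$ of its intersection with the interval spanned by an independent block $\mathcal E$ satisfies
$$EG^2\le l^2N^2\tau^2.\tag{12}$$

***Theorem 5.*** *There are unbiased estimators $T_n^*$ such that, for every continuous population with finite variance,*

*(i) $V(T_n^*)<\sigma^2/n$ for every $n\ge3$;*

*(ii) $nV(T_n^*)\to V^*$.*

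*Unless the population is uniform, $T_n^*$ is therefore more efficient than the BRSS mean for all large $n$.*

***Proof:*** The kernel has $d=3N$ arguments: $Z_1$, $Z_2$, and blocks $\mathcal B,\mathcal C,\mathcal E$ of sizes $N-2,N,N$. For $2\le h\le N$, let $J-1$ be the number of values below $X_1$ among the first $h-2$ members of $\mathcal B$. Let $C_1\le\dots\le C_h$ be the ordered values of the first $h$ members of $\mathcal C$. With the weights $\pi_h$ of Appendix B, put
$$K_h=(h-1)\big(Y_1-1\{X_2<X_1\}\big)\big(C_{J+1}^{\mathcal E}-C_J^{\mathcal E}\big),\qquad K=\sum_{h=2}^N\pi_hK_h.$$
We have $|K|\le NG$, where $G$ is formed from $\mathcal C$ and $\mathcal E$. So $EK^2\le N^6\tau^2$ by (12). Let $T_n^*=T_K$ with $\Lambda=N^6$.

(i) The factor $Y_1-1\{X_2<X_1\}$ has mean zero given $X_1$ and the blocks. Thus $EK=0$, and only $Z_1$ and $Z_2$ contribute to $\psi$.

Let $\tilde Q=g\circ Q$, $f_h=M_h\tilde Q$ for all $h\ge2$, and $f=\sum_{h=2}^N\pi_hf_h$. Differentiation gives
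$$f_h'(u)=(h-1)\sum_{r=1}^{h-1}E\{\tilde Q(U_{r+1:h})-\tilde Q(U_{r:h})\}\binom{h-2}{r-1}u^{r-1}(1-u)^{h-1-r}\ge0.$$
It follows that $E(K\mid Z_1,Z_2)=(Y_1-1\{U_2<U_1\})f'(U_1)$, and so
$$\psi(Z)=f'(U)(Y-U)+f(U)-\int_0^1f.$$

For polynomials $p,q$, define
$$\langle p,q\rangle=\mathrm{Cov}(p(U),q(U))+\frac1m\int_0^1u(1-u)p'q'.$$
Conditioning on $U$ gives
$$V(X-\psi)=\sigma^2-2\,\mathrm{Cov}(Q(U),f(U))+\langle f,f\rangle.\tag{13}$$
By (8), $\langle L_j,L_k\rangle=1\{j=k\}/e_k$ for $j,k\ge1$. Non-decreasing functions of $U$ have non-negative covariance, so $\langle f_h,f\rangle\ge0$ for every $h$. Therefore
$$\langle f,f\rangle\le\sum_{h=2}^\infty\pi_h\langle f_h,f\rangle=\mathrm{Cov}(\tilde Q(U),f(U))\le\mathrm{Cov}(Q(U),f(U)).$$
The equality follows from (9) and Lemma 3, applied to the finitely many Legendre coefficients of $f$. The last inequality holds because $Q-\tilde Q$ is non-decreasing. By (13), $V(X-\psi)\le\sigma^2$, and Lemma 2 applies.

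(ii) Let $\tilde a_k=\int\tilde QL_k$. By Lemma 3, the $k$th coefficient of $f$ is $t_{k,N}e_k\tilde a_k$ for $k\ge1$. So (13) becomes
$$V(X-\psi)=V^*+\sum_{k\ge1}e_k(a_k-t_{k,N}\tilde a_k)^2.$$
The sum tends to zero, since $\sum_{k\ge1}(a_k-\tilde a_k)^2\to0$ by (11), while $0\le t_{k,N}\le1$ and $t_{k,N}\to1$. Also $\varepsilon\le36N^8/n\to0$. Now (10) and convexity give $\limsup nV(T_n^*)\le V^*$. Theorem 4 gives the reverse inequality and the comparison with BRSS. □

By Theorem 3, a dominating estimator must be biased under some ranking mechanism. This bias can be made asymptotically negligible.

***Theorem 6.*** *There are estimators $T_n^\circ$ such that, for every continuous population with finite variance,*

*(i) under perfect ranking, $T_n^\circ$ is unbiased and $V(T_n^\circ)<\sigma^2/n$ for every $n\ge3$;*

*(ii) under any ranking mechanism, its bias is $O(N^4/n)$ and $\sqrt n(T_n^\circ-\mu)$ is asymptotically normal with mean zero and variance $(1-\delta)\sigma^2$, as for the standard JPS estimator.*

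***Proof:*** Take $d=N+3$ and
$$K=\big(H1\{R_1=R_2\}-1\big)\big(X_2^{\mathcal E}-X_3^{\mathcal E}\big).$$
Under any mechanism, $R_1$ is uniform and independent of the other observations. Hence $EK=0$ and $\psi=E(g(X)\mid R)-Eg(X)$. By (12) with $l=2$, $EK^2\le4mN^2\tau^2$. Let $T_n^\circ=T_K$ with $\Lambda=4mN^2$.

(i) Under perfect ranking, $\psi$ and $\chi=E(X-g(X)\mid R)$ are non-decreasing in $R$. So
$$V(X-\psi)=\sigma^2-V(\psi)-2\,\mathrm{Cov}(\chi,\psi)\le\sigma^2,$$
and Lemma 2 applies.

(ii) Since $|\phi|$ is at most the range of its triple, $\hat\mu_{1/2}$ is bounded in $L^2$ under any mechanism. As $EW_K=0$, the bias is $O(\varepsilon)$, and $\varepsilon=O(N^4/n)=o(n^{-1/2})$. By (10) and (11),
$$\sqrt n(T_n^\circ-\mu)-n^{-1/2}\sum_{i=1}^n(X_i-\mu_{[R_i]})\to0$$
in $L^2$. The central limit theorem completes the proof. □

# 5 Conclusion

With perfect ranking and at least three measurements, the ranks can be used to reduce the variance for every non-degenerate population, without bias. The losses found for linear JPS estimators cannot be removed by another unbiased choice of rank-based weights. They are forced by exact unbiasedness under arbitrary ranking errors.

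The estimator (1) is simple and performs well in small samples, although its guarantee depends on perfect ranking. Theorems 5 and 6 show that the guarantee has no first-order asymptotic cost. Their mixing constants are very conservative, so they should be read as existence results.

# Appendix

**A. Proof of Lemma 1.**

For $0\le p\le1$, write $I_i=1\{U_i\le p\}$ and $\bar I_i=1-I_i$. Summing over cyclic permutations of $(1,2,3)$, put
$$\phi_p=\sum_{\rm cyc}\{Y_1I_1\bar I_2\bar I_3-(1-Y_1)\bar I_1I_2I_3\}.$$
Then
$$\phi=\int\phi_{F(t)}\,dt,\qquad X_1-\mu=-\int\big(1\{U_1\le F(t)\}-F(t)\big)\,dt.$$
The corresponding integrals of absolute values are square integrable, which justifies the uses of Fubini's theorem below.

Let $\phi_p^{(j)}$ be the conditional expectation of $\phi_p$ given the first $j$ pairs $(U_i,Y_i)$. From $E(YI)=p^2/2$ and $E\{(1-Y)\bar I\}=(1-p)^2/2$, we get $E\phi_p=0$ and
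$$\phi_p^{(2)}=\begin{cases}-(1-p)^2/2,&U_1,U_2\le p,\\(1-p)Y_1-p(1-Y_2),&U_1\le p<U_2,\\p^2/2,&U_1,U_2>p,\end{cases}\qquad\phi_p^{(1)}=(Y_1-p)(I_1-p)^2.$$
The remaining case of $\phi_p^{(2)}$ follows by symmetry. Fix $p\le q$ and put $(x,y,z)=(p,q-p,1-q)$.

(i) We have $E\phi=0$, and
$$E(\phi_p^{(1)};U_1\le q)=-p^2\int_q^1(u-p)\,du=-x^2z(y+z/2),$$
$$E(\phi_q^{(1)};U_1\le p)=z^2\int_0^p(u-q)\,du=-xz^2(y+x/2).$$
Their sum is $-x^2z^2-xyz(x+z)$. Integration over $s<t$, with $p=F(s)$ and $q=F(t)$, gives the covariance.

(ii) Given the $U_i$, each $\phi_p^{(j)}$ is affine in the vector of $Y_i$. Also $E(Y^2\mid U)=\frac{m-1}mU^2+\frac1mU$. It therefore suffices to show that $E(\phi_p^{(j)}\phi_q^{(j)})$ equals $x^2z^2A_j$ when $Y=U$ (case A), and $x^2z^2B_j$ when $Y$ is Bernoulli with mean $U$ (case B). We use
$$\begin{aligned}s_1&=(1-x)^2+(1-z)^2=1+y^2-2xz,\\ s_2&=x(1-x)+z(1-z)=y-y^2+2xz,\\ s_3&=x(1-x)^2+z(1-z)^2=y^2-y^3+xz(1+3y).\end{aligned}$$
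Split $[0,1]$ at $p$ and $q$ into three intervals. All contributions below are divided by $x^2z^2$.

For $j=1$, the two outer intervals together contribute $s_3/3+ys_1/2$ in case A and $(1+y)s_1/2$ in case B. The middle interval contributes $-y^3/6$ and $ys_2/2$, respectively. The totals are $A_1$ and $B_1$.

For $j=2$, there are three kinds of pairs:

- Pairs in the same interval contribute $(s_1-y^2)/4$.
- Pairs in adjacent intervals contribute $y(x+z)/2$.
- Pairs in opposite outer intervals contribute $-(y+2xz)/2$, plus $2s_2/3$ in case A or $1+y$ in case B.

The totals are $A_2$ and $B_2$.

For $j=3$, only the interval counts $(1,0,2)$, $(2,0,1)$ and $(1,1,1)$ contribute. The first two together give $x+z$ in case A and $3$ in case B. The last gives $-3y/2$ in both cases. The totals are $A_3$ and $B_3$.

(iii) Put $w=1+2y+2y^2$. Since $2xz\le1-y$, we have $6A_1\le w$. The other inequalities $A_j\le\beta_jw$ and $B_j\le3\beta_jw$ follow by dropping negative terms. Hence
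$$\frac{m-1}mA_j+\frac1mB_j\le\beta_j\frac{m+2}m\,w.$$
Finally, $2xz(1+y)\le(1-y)^2(1+y)/2\le(x+z)/2$, so
$$x^2z^2w\le x^2z^2+\tfrac12xyz(x+z).$$
Applying $\mathcal I$ completes the proof. □

**B. The weights in Theorem 5.**

Define
$$\Pi_h=\prod_{j>h}\Big(1+\frac m{j(j-1)}\Big)^{-1}\quad(h\ge1),\qquad\pi_h=\Pi_h-\Pi_{h-1}=\frac{m\,\Pi_{h-1}}{h(h-1)}\quad(h\ge2).$$
The $\pi_h$ are positive and sum to less than one. Put $t_{k,N}=\Pi_N\rho_k(N)$. This lies in $[0,1]$ and tends to one as $N\to\infty$.

**Lemma 3.** For $k\ge1$ and $N\ge2$,
$$\sum_{h=2}^N\pi_h\rho_k(h)=t_{k,N}\,e_k.$$
In particular, $\sum_{h=2}^\infty\pi_h\rho_k(h)=e_k$.

***Proof:*** The product in (9) gives $\rho_k(1)=0$ and the known recursion (cf. Berens and Xu, 1991)
$$\lambda_k\rho_k(h)=h(h-1)\{\rho_k(h)-\rho_k(h-1)\}.$$
Call the finite sum $\Sigma$. Summation by parts gives
$$\lambda_k\Sigma=m\sum_{h=2}^N\Pi_{h-1}\{\rho_k(h)-\rho_k(h-1)\}=m\{\Pi_N\rho_k(N)-\Sigma\}.$$
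Solving for $\Sigma$ proves the lemma. □
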